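\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\IdP}{\mathrm{IdP}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Popt}{\cP_{\mathrm{Opt}}}
\newcommand{\Pmin}{\cP_{\mathrm{Min}}}
\newcommand{\exit}{\mathrm{exit}}
\DeclareMathOperator{\supp}{supp}

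\title{Minimal Language Identification at Every Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In minimal identification, a learner sees i.i.d.\ strings and must output an inclusion-minimal language among those of a collection that cover the most mass. H{\o}gsgaard and Pabbaraju obtained an almost exponential rate when an optimal language has a tell-tale in the support, and gave a collection on which deterministic learners otherwise suffer error $1/2$. We show that without their condition, every non-increasing function is the optimal learning curve of some collection of regular languages, up to a rescaling of the sample size and an almost exponentially small term. Thus every subexponential rate occurs, and so does every limiting error in $[0,1]$. In contrast, if finite sets have minimal covers in the collection, their condition is necessary for error below $1/2$, even for randomized learners.
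\end{abstract}

\section{Introduction}
\label{sec:intro}

A learning curve records the error of an algorithm on one fixed distribution as the sample grows. For many tasks, the best achievable curve can take only a few shapes. Realizable classification has three optimal universal rates \citep{bousquet21}, and agnostic classification has four \citep{hanneke26}. For language identification in the sense of \citet{gold67}, from i.i.d.\ examples of a target in a known countable collection, either an essentially exponential rate is possible or no rate is \citep{kalavasis25}. The dividing line is the tell-tale condition of \citet{angluin80}.

\citet{hp26} extended statistical identification to distributions whose support need not belong to the collection. Their weak objective asks for a language that covers as much mass as possible, and has since been studied under privacy constraints \citep{li26}. Their stronger objective, \emph{minimal identification}, also requires that no smaller language do equally well. The two results they prove for it suggest another dichotomy, again governed by tell-tales. In this work we ask how far those two results can be improved. It turns out that the dichotomy holds for a broad class of collections, and that outside this class the optimal learning curve can have essentially any shape.

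\subsection{Minimal identification beyond tell-tales}
\label{sec:intro-rates}

Let $\cC$ be a countable collection of subsets, called languages, of a countable universe $U$. For a distribution $\cD$ on $U$, let $\Opt_{\cD,\cC}$ be the set of languages $L\in\cC$ that maximize $\cD(L)$. Let $\Min_{\cD,\cC}$ be the set of inclusion-minimal members of $\Opt_{\cD,\cC}$. An algorithm $\cA$ maps a sample to a language in $\cC$. It may be randomized, and we place no computational restriction on it. Its error is
\[
\IdP(\cA,\cD,\cC,n):=\p_{\rS\sim\cD^n,\,\cA}\big[\cA(\rS)\notin\Min_{\cD,\cC}\big].
\]
A \emph{tell-tale} of $L\in\cC$ is a finite set $T\subseteq L$ that lies in no $L'\in\cC$ with $L'\subsetneq L$. Three classes of distributions will matter:
\begin{align*}
\Popt(\cC)&=\{\cD:\Opt_{\cD,\cC}\neq\emptyset\},\qquad
\Pmin(\cC)=\{\cD:\Min_{\cD,\cC}\neq\emptyset\},\\
\cP(\cC)&=\{\cD:\text{some }L\in\Opt_{\cD,\cC}\text{ has a tell-tale inside }\supp(\cD)\}.
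\end{align*}
An optimal language with a supported tell-tale is minimal, because each of its proper sublanguages misses a string of positive mass. Hence $\cP(\cC)\subseteq\Pmin(\cC)\subseteq\Popt(\cC)$.

On $\cP(\cC)$, \citet[Theorem 2.4]{hp26} achieve error $e^{-g(n)}$ for any prescribed $g(n)=o(n)$. As evidence that supported tell-tales are needed, their Theorem 2.5 gives one collection on which every deterministic algorithm has $\limsup_n\IdP\ge1/2$ for some distribution. That distribution lies in $\Pmin(\cC)\setminus\cP(\cC)$.

The largest class to which their upper bound could extend is $\Pmin(\cC)$, since outside it every output is wrong. Requiring success exactly when a minimal answer exists is also the convention of \citet{mukouchi94}, who studied convergence to a minimal language containing an enumerated target; see also \citet{kobayashi95}. Our main result concerns the rates possible on this class.

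\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
\label{thm:informal-main}
For every non-increasing $R$ with values in $[0,1]$ and every $g(n)=o(n)$, there is a countable collection $\cC$ of regular languages, all with tell-tales, such that on $\Pmin(\cC)$ one algorithm achieves
\[
\IdP(\cA,\cD,\cC,n)\le R(c_\cD n)+e^{-g(n)},
\]
while for every $\eps>0$, every algorithm has $\IdP(\cA,\cD,\cC,n)\ge(1-\eps)R(n)$ infinitely often on some $\cD$.
\end{theorem}

The choice $R\equiv0$ shows that supported tell-tales are not necessary for almost exponential rates. The choice $R\equiv1$ raises the known lower bound from $1/2$ to $1-\eps$, and extends it to randomized algorithms. In between, each of
\[
\frac1{\log n},\qquad n^{-a}\ \ (a>0),\qquad e^{-n^{a}}\ \ (0<a<1),\qquad e^{-n/\log n}
\]
is the optimal rate of some collection. Every constant in $[0,1]$ is an optimal limiting error. This differs from probabilistic identification of functions in the limit, where only the success probabilities $1/k$ matter \citep{pitt89}. We also give a collection on which the error can be driven to zero, but only arbitrarily slowly (Theorem~\ref{thm:slow}).

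The closest precedent that we know is due to \citet{attias24}, who found infinitely many optimal universal rates for regression with the absolute loss. That loss can take arbitrarily small values. Here the loss is $0$ or $1$, and one might expect a vote over independent batches to turn any vanishing error into an almost exponential one. Theorem~\ref{thm:informal-main} rules out every such amplification. A vote fails because a distribution may have many correct answers, so successful batches need not agree.

\subsection{When tell-tales are necessary}

A \emph{minimal cover} of $K\subseteq U$ is an inclusion-minimal member of $\{L\in\cC:K\subseteq L\}$. In the collections above, some finite sets are contained in languages but have no minimal cover. Our second result shows that this feature is unavoidable.

\begin{theorem}[Informal, see Theorem~\ref{thm:necessity} and Corollary~\ref{cor:dichotomy}]
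Suppose that finite subsets of languages have minimal covers. If $\Pmin(\cC)\ne\cP(\cC)$, then every algorithm has $\limsup_n\IdP\ge1/2$ somewhere on $\Pmin(\cC)$, and every algorithm whose error vanishes on $\cP(\cC)$ has $\limsup_n\IdP=1$ somewhere on $\Pmin(\cC)$. Consequently, an arbitrary countable collection admits limiting error below $1/2$ throughout $\Popt(\cC)$ if and only if $\cP(\cC)=\Popt(\cC)$.
\end{theorem}

\section{Rates for minimal identification}
\label{sec:rates}

We write $\bN=\{1,2,\dots\}$ and $[m]=\{1,\dots,m\}$. Apart from standard probabilistic inequalities and the Baire category theorem, we use one earlier result.

\begin{theorem}[{\citealp[Theorem 2.4]{hp26}}]
\label{thm:hp}
For each countable $\cC$ and each $f:\bN\to\bN$ with $f(n)\to\infty$, there is an algorithm $\cA_f$ with the following property. Every $\cD\in\cP(\cC)$ has constants $c,C>0$ such that $\IdP(\cA_f,\cD,\cC,n)\le cf(n)\exp(-Cn/f(n)^2)$ for all large $n$.
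\end{theorem}

\subsection{Every rate is optimal for some collection}

\begin{theorem}[Minimal Identification at Every Rate]
\label{thm:main}
Let $R:[0,\infty)\to[0,1]$ be non-increasing and let $g(n)=o(n)$. There is a countable collection $\cC$ of infinite regular languages, each having a tell-tale, with the following properties.
\begin{enumerate}
\item[(i)] There is an algorithm $\cA$ such that every $\cD\in\Pmin(\cC)$ has a constant $c\in(0,1]$ with
\[
\IdP(\cA,\cD,\cC,n)\le R(cn)+e^{-g(n)}\quad\text{for all large }n.
\]
\item[(ii)] For every algorithm $\cA$ and every $\eps\in(0,1)$, there is $\cD\in\Pmin(\cC)\setminus\cP(\cC)$ with
\[
\IdP(\cA,\cD,\cC,n)\ge(1-\eps)R(n)\quad\text{for infinitely many }n.
\]
\end{enumerate}
\end{theorem}

If $R(n)=e^{-o(n)}$, we may take $g=\ln(1/R)$, and the bound in (i) becomes $2R(cn)$. Then $R$ is the optimal rate in the sense of \citet{bousquet21}. For positive $R$, part (ii) cannot hold for all large $n$: an algorithm that ignores the data and outputs each language for infinitely many $n$ has zero error infinitely often.

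The next three subsections give the collection, the algorithm and the idea of the lower bound. Complete proofs are in Appendix~\ref{app:rates}.

\subsection{The collection}
\label{sec:collection}

We begin with a device that lets us control optimality and minimality separately. A \emph{scheme} on a countable set $\Omega$ has two parts. The first is a countable family of subsets of $\Omega$, called \emph{bases}, each of which contains only finitely many bases. The second is a countably infinite set of \emph{answers}. An answer $\alpha$ comes with a base $B_\alpha$ and a countable, possibly empty, list of \emph{tests} $H_{\alpha,1},H_{\alpha,2},\ldots\subseteq B_\alpha$.

Given $\cD$, a base is \emph{heaviest} if no base has larger mass. An answer \emph{passes} if $\supp(\cD)$ meets each of its tests. It is \emph{correct} if it passes and its base is heaviest.

To turn a scheme into a collection, add a new string $z_{\alpha,u}$, called a \emph{marker}, for each answer $\alpha$ and each $u\in\bN$. Let $Z$ be the set of markers, and let $U=\Omega\cup Z$. Fix an enumeration of $Z$, let $Z^{(v)}$ be $Z$ without its first $v$ elements, and let $Z_\alpha^{(v)}=\{z_{\alpha,u}:u>v\}$. The collection consists of the following languages:
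\begin{enumerate}
\item[(L1)] $B\cup Z^{(v)}$, for each base $B$ and each $v\ge0$;
\item[(L2)] $L_\alpha:=B_\alpha\cup Z_\alpha^{(0)}$, for each answer $\alpha$;
\item[(L3)] $(B_\alpha\setminus H_{\alpha,i})\cup Z_\alpha^{(v)}$, for each test $H_{\alpha,i}$ and each $v\ge i$.
\end{enumerate}
Tell-tale strings that the hard distributions omit also appear in the proof of \citet[Theorem 2.5]{hp26}. Here they additionally form descending chains, which keep the languages (L1) and (L3) from being minimal.

\begin{lemma}
\label{lem:scheme}
The collection $\cC$ of any scheme has the following properties.
\begin{enumerate}
\item[(a)] Every language is infinite and has a tell-tale.
\item[(b)] If $\cD\in\Popt(\cC)$ and $\cD(Z)>0$, then $\cD\in\cP(\cC)$.
\item[(c)] If $\cD(Z)=0$, then $\Min_{\cD,\cC}=\{L_\alpha:\alpha\text{ is correct}\}$.
\end{enumerate}
\end{lemma}

\paragraph{Parameters.}
Enlarging $g$ only strengthens Theorem~\ref{thm:main}, so assume $g\ge1$. Put $q_0=0$. Choose positive integers $q_1,q_2,\dots$ such that, for each $k\ge1$, we have $q_{k+1}\ge2q_k$ and $g(n)\le4^{-(k+1)}n$ for all $n>q_k$. Define
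\[
f(m)=\min\{k:m\le q_k\},\qquad \tau_m=2^{-f(m)},\qquad t(m)=m/\tau_m,\qquad M(v)=\min\{m\in\bN:t(m)\ge v\}.
\]
Both $f$ and $M$ are non-decreasing and unbounded. Also $t(1)=2$ and $t(m)<t(m+1)\le4t(m)$, while $g(n)\le n\tau_n^2$ for $n>q_1$. Therefore
\begin{align}
v&\le t(M(v))<4v&&\text{for }v>2,\label{eq:M}\\
n\tau_n&\ge2^{f(n)}g(n)&&\text{for }n>q_1.\label{eq:tau}
\end{align}
Finally, choose integers $0\le s_m<r_m$ whose ratio $\delta_m=s_m/r_m$ satisfies
\begin{equation}
(1-1/m)\,R(t(m))\le\delta_m\le R(t(m)).\label{eq:delta}
\end{equation}

\paragraph{Strings.}
The set $\Omega$ is the disjoint union of four parts:
\begin{itemize}
\item the \emph{keys} $X=\{x_{i,u}:i,u\in\bN\}$, where we call $i$ the \emph{rank} of $x_{i,u}$;
\item a set $Y$, partitioned into infinite \emph{columns} $Y_{m,j}$ for $m\in\bN$ and $j\in[r_m]$, where we call $m$ the \emph{level};
\item the \emph{balance strings} $a_k,b_k$ for $k\in\bN$;
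\item a filler string $o$.
\end{itemize}
Fix an enumeration $Y=\{y_1,y_2,\dots\}$, which also orders each column. A column is \emph{broken} under $\cD$ if it is not contained in $\supp(\cD)$.

\paragraph{Bases.}
Let $Y^+=Y\cup\{o\}$. The bases are
\begin{align*}
B_I&=Y^+\cup X\cup\{b_l:l\in I\}\cup\{a_l:l\notin I\}&&\text{for finite }I\subseteq\bN,\\
F_k&=Y^+\cup X\cup\{b_l:l\le k\}\quad\text{and}\quad F_k'=F_k\cup\{a_k\}&&\text{for }k\in\bN,\\
E_{k,Q}&=Y^+\cup Q\cup\{b_l:l\in\bN\}\cup\{a_l:l>k\}&&\text{for }k\in\bN,\ Q\subseteq X,\ |Q|=q_k.
\end{align*}
Each contains finitely many bases. Indeed, $B_I$ contains only itself and the $F_k$ with $[k]\subseteq I$. The bases inside $F_k$ or $F'_k$ are among the $F_l,F'_l$ with $l\le k$. The bases inside $E_{k,Q}$ are among the $E_{l,Q'}$ with $l\le k$ and $Q'\subseteq Q$.

\paragraph{Answers.}
For each $k$ there is an answer $\exit_k$, with base $F_k$ and no tests. For each $m\in\bN$, each $j\in[r_m]$ and each set $Q$ of $m$ keys, there is a \emph{main answer} $(m,j,Q)$ of level $m$, with base $B_{[m]}$. Its tests are the singletons in $Q\cup Y_{m,j}$, the cofinite subsets of $X$, and, for every $l>m$, all sets of $s_l+1$ strings taken from distinct columns of level $l$. So $(m,j,Q)$ passes exactly when
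\begin{enumerate}
\item[(P1)] $Q\subseteq\supp(\cD)$, and $\supp(\cD)$ contains infinitely many keys;
\item[(P2)] the column $Y_{m,j}$ is not broken;
\item[(P3)] every level $l>m$ has at most $s_l$ broken columns.
\end{enumerate}

Let $\cC$ be the collection of this scheme. To make its languages regular, identify $X$ and $Y^+$ bijectively with $\mathtt{x}^+$ and $\mathtt{y}^+$. Write $a_k=\mathtt a^k$, $b_k=\mathtt b^k$ and $z_{\alpha,u}=\mathtt w^i\mathtt z^u$, where $\alpha$ is the $i$th answer. Every language then differs by a finite set from a finite union of the regular sets $\mathtt x^+$, $\mathtt y^+$, $\mathtt a^+$, $\mathtt b^+$, $\mathtt w^+\mathtt z^+$ and $\mathtt w^i\mathtt z^+$.

\subsection{Upper bound}

A learner that has seen $m$ keys can name a main answer of level $m$. When $m$ is large, a random column of that level is broken with probability at most $\delta_m$. The error is therefore governed by how fast new keys arrive. Ordinarily a distribution could make them arrive as slowly as it likes. The bases prevent this, because saying that $B_{[k]}$ is at least as heavy as $F'_k$ and $E_{k,Q}$ imposes linear inequalities on $\cD$.

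To state the consequence, let $\Delta_k=\cD(b_k)-\cD(a_k)$ and $\beta_k=\sum_{l>k}\cD(b_l)$. Let $k_\star$ be the least $k$ with $\Delta_k<0$, or $\infty$ if there is none.

\begin{lemma}
\label{lem:cases}
If $\cD\in\Pmin(\cC)$ and $\cD(Z)=0$, then one of the following holds.
\begin{enumerate}
\item[(1)] We have $2\le k_\star<\infty$, and some main answer of level $k_\star-1$ is correct.
\item[(2)] We have $k_\star=\infty$. For all large $k$, we have $\beta_k=0$ and $\exit_k$ is correct.
\item[(3)] We have $k_\star=\infty$, some main answer passes, and $B_{[m]}$ is heaviest for all large $m$. Moreover, there is $\gamma\in(0,1]$ such that for all large $m$,
\begin{equation}
\cD(X\setminus Q)\ge\beta_{f(m)}\ge\gamma\tau_m\quad\text{for every }Q\subseteq X\text{ with }|Q|\le m.\label{eq:spread}
\end{equation}
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:main} decides which case holds, using a slowly growing window and margin as in \citet{hp26}. In case (1) it stays at one level and has time to find an unbroken column. For this it borrows the longest-prefix rule from the \emph{generation} algorithm of the same paper. In case (3), inequality \eqref{eq:spread} delivers $m$ keys within $O(t(m))$ samples, and \eqref{eq:delta} converts this into the rate $R$.

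\begin{algorithm}[ht]
\caption{Minimal identification at rate $R$}\label{alg:main}
\begin{algorithmic}[1]
\Require A sample $\rS$ of size $n$. Let $\widehat\Delta_k$ be the empirical frequency of $b_k$ minus that of $a_k$.
\State If $\rS$ contains a marker, \Return $\cA_f(\rS)$, with $\cA_f$ from Theorem~\ref{thm:hp}.
\State If $\widehat\Delta_k<-1/f(n)$ for some $k\le f(n)$, take the least such $k$ and put $m=k-1$. Let $Y_{m,j}$ be a column of level $m$ with the longest initial segment inside $\rS$, let $Q$ be any $m$ distinct keys in $\rS$, and \Return $L_{(m,j,Q)}$.
\State If $\rS$ contains no $b_l$ with $l>f(n)$, \Return $L_{\exit_{f(n)}}$.
\State Let $Q$ be the set of keys in $\rS$ and $N=|Q|$. Draw $j$ uniformly from $[r_N]$ and \Return $L_{(N,j,Q)}$.
\Statex If the answer called for in line 2 or line 4 does not exist, return an arbitrary language.
\end{algorithmic}
\end{algorithm}

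\subsection{Lower bound}

The hard distributions make all the bases $B_I$ tie, and release keys about as slowly as \eqref{eq:spread} permits. Unseen keys cannot be guessed, so $n$ samples only give access to levels $m$ with $t(m)\le n$. At these levels $\delta_m$ is at least about $R(n)$. A column can be broken by deleting one string of tiny mass, which $n$ samples will not reveal.

The difficulty is that a single distribution must defeat the algorithm infinitely often. Once we have broken columns at some level, the algorithm can eventually learn which ones they are and answer safely at that level. We may break all columns of a level, but only for finitely many levels, or no correct answer remains. We resolve this with a Baire category form of the locking argument of \citet{blum75}, applied $J$ times in succession. It produces $J$ disjoint windows of levels. For each window there is a family of distributions on which the algorithm must already be accurate, and in which we remain free to break columns outside that window. The algorithm uses one of the windows with probability at most $1/J$, and this gives the factor $1-\eps$.

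\subsection{Arbitrarily slow rate when the optimum is always attained}

If we keep only one base, nothing forces keys to arrive quickly. The result is a collection for which the weak objective is trivial, since $U$ is always optimal, and for which minimal identification is possible but has no rate.

\begin{theorem}[Consistency Without a Rate]
\label{thm:slow}
There is a countable collection $\cC$ with $U\in\cC$, all of whose languages have tell-tales, with the following properties. Some algorithm has $\IdP(\cA,\cD,\cC,n)\to0$ for every $\cD\in\Pmin(\cC)$. For every algorithm $\cA$ and every $R:\bN\to(0,1)$ with $R(n)\to0$, some $\cD\in\Pmin(\cC)$ has $\IdP(\cA,\cD,\cC,n)\ge R(n)$ for infinitely many $n$.
\end{theorem}

\section{Necessity of supported tell-tales}
\label{sec:necessity}

When finite sets have minimal covers, an algorithm must also succeed on the finitely supported approximations of a distribution. Without a supported tell-tale, the two demands conflict. The proof, in Appendix~\ref{app:necessity}, adapts the classical diagonalization for tell-tales \citep{angluin80,angluin88}.

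\begin{theorem}[Error Trade-off]
\label{thm:necessity}
Let $\cC$ be a countable collection in which every nonempty finite subset of a language has a minimal cover, and suppose $\Pmin(\cC)\ne\cP(\cC)$. Let $\cA$ be an algorithm with $\limsup_n\IdP(\cA,\cD,\cC,n)\le a$ for all $\cD\in\cP(\cC)$. Then some $\cD\in\Pmin(\cC)\setminus\cP(\cC)$ has $\limsup_n\IdP(\cA,\cD,\cC,n)\ge1-a$.
\end{theorem}

\begin{corollary}
\label{cor:dichotomy}
For every countable collection $\cC$, the following are equivalent.
\begin{enumerate}
\item[(1)] Some algorithm has $\limsup_n\IdP(\cA,\cD,\cC,n)<1/2$ for every $\cD\in\Popt(\cC)$.
\item[(2)] $\cP(\cC)=\Popt(\cC)$.
\item[(3)] For every $g(n)=o(n)$, some algorithm has, for every $\cD\in\Popt(\cC)$, error at most $e^{-g(n)}$ for all large $n$.
\end{enumerate}
\end{corollary}

The threshold $1/2$ is sharp. Let $U=\{0\}\cup\bN$ and $\cC=\{U\}\cup\{[k]:k\in\bN\}$. Every tell-tale of $U$ contains $0$, so a distribution with support $\bN$ violates (2). Yet a fair coin toss between $U$ and $[\max(\rS\cup\{1\})]$ has limiting error $1/2$ on every distribution.

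\section*{Conclusion}

Supported tell-tales characterize minimal identification when finite sets have minimal covers. For general collections they do not, and no discrete list of rates can replace the dichotomy, even for regular languages that all have tell-tales. Our collections are built for the purpose, and we do not give a combinatorial parameter that reads off the rate of a given collection on $\Pmin(\cC)$. The construction suggests that such a parameter would have to reflect the inequalities that ties between optimal languages impose on the distribution, in addition to the inclusions between languages.

\begin{thebibliography}{99}

\bibitem[Angluin(1980)]{angluin80}
D.~Angluin. Inductive inference of formal languages from positive data. \emph{Information and Control}, 45(2):117--135, 1980.

\bibitem[Angluin(1988)]{angluin88}
D.~Angluin. Identifying languages from stochastic examples. Technical report, Yale University, 1988.

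\bibitem[Attias et~al.(2024)]{attias24}
I.~Attias, S.~Hanneke, A.~Kalavasis, A.~Karbasi, and G.~Velegkas. Universal rates for regression: Separations between cut-off and absolute loss. In \emph{COLT}, PMLR 247:359--405, 2024.

\bibitem[Blum and Blum(1975)]{blum75}
L.~Blum and M.~Blum. Toward a mathematical theory of inductive inference. \emph{Information and Control}, 28(2):125--155, 1975.

\bibitem[Bousquet et~al.(2021)]{bousquet21}
O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff. A theory of universal learning. In \emph{STOC}, 2021.

\bibitem[Gold(1967)]{gold67}
E.~M. Gold. Language identification in the limit. \emph{Information and Control}, 10(5):447--474, 1967.

\bibitem[Hanneke and Moran(2026)]{hanneke26}
S.~Hanneke and S.~Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

\bibitem[H{\o}gsgaard and Pabbaraju(2026)]{hp26}
M.~M. H{\o}gsgaard and C.~Pabbaraju. Agnostic language identification and generation. arXiv:2601.23258, 2026.

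\bibitem[Kalavasis et~al.(2025)]{kalavasis25}
A.~Kalavasis, A.~Mehrotra, and G.~Velegkas. On the limits of language generation: Trade-offs between hallucination and mode collapse. In \emph{STOC}, 2025.

\bibitem[Kobayashi and Yokomori(1995)]{kobayashi95}
S.~Kobayashi and T.~Yokomori. On approximately identifying concept classes in the limit. In \emph{ALT}, 1995.

\bibitem[Li et~al.(2026)]{li26}
X.~Li, A.~Han, J.~Jiang, and J.~Gao. On the price of privacy for language identification and generation. arXiv:2604.07238, 2026.

\bibitem[Mukouchi(1994)]{mukouchi94}
Y.~Mukouchi. Inductive inference of an approximate concept from positive data. In \emph{ALT}, 1994.

\bibitem[Pitt(1989)]{pitt89}
L.~Pitt. Probabilistic inductive inference. \emph{Journal of the ACM}, 36(2):383--433, 1989.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:rates}}
\label{app:rates}

\begin{proof}[Proof of Lemma~\ref{lem:scheme}]
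We first claim that for every language $L$ and marker $z=z_{\alpha,u}$, only finitely many languages $L'$ satisfy $z\in L'\subseteq L$. A language of type (L2) or (L3) that contains $z$ belongs to the answer $\alpha$, and in type (L3) it has $i\le v<u$. If $L'=B'\cup Z^{(v)}$, then $z\in L'$ bounds $v$. Also $B'\subseteq L\cap\Omega$, which lies in a base, so there are finitely many choices of $B'$. This proves the claim.

(a) Every language $L$ contains infinitely many markers. Fix one, $z$, and choose a string of $L\setminus L'$ for each language $L'$ with $z\in L'\subsetneq L$. Together with $z$, these strings form a tell-tale.

(b) Fix a marker $z$ of positive mass. Every language is contained in a language $B\cup Z$, so every optimal language contains $z$. By the claim, an optimal language has finitely many optimal sublanguages, and hence some $L\in\Min_{\cD,\cC}$ exists. Each proper sublanguage of $L$ has smaller mass than $L$. The strings in (a) can therefore be chosen in $\supp(\cD)$.

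(c) Since $\cD(Z)=0$, the suprema of the mass over languages and over bases agree. Thus $L_\alpha$ is optimal exactly when $B_\alpha$ is heaviest. In a language of type (L1) or (L3), increasing $v$ gives a proper sublanguage of equal mass, so these languages are never in $\Min_{\cD,\cC}$. The proper sublanguages of $L_\alpha$ are exactly the languages (L3) of $\alpha$, since any other language except $L_\alpha$ contains a marker of another answer. One of them has the same mass as $L_\alpha$ exactly when some test of $\alpha$ has mass zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cases}]
By Lemma~\ref{lem:scheme}(c), some answer $\alpha$ is correct. It is either a main answer of some level $m_0$, or $\exit_{m_0}$. Since $F_{m_0}\subseteq B_{[m_0]}$, the base $B_{[m_0]}$ is heaviest in both cases. Compare it with the bases $B_I$ for which $I$ differs from $[m_0]$ in one element. This gives $\Delta_k\ge0$ for $k\le m_0$ and $\Delta_k\le0$ for $k>m_0$. Hence $k_\star>m_0$, and $\Delta_k=0$ for $m_0<k<k_\star$. As $\cD(B_{[k]})-\cD(B_{[k-1]})=\Delta_k$, we obtain
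\begin{equation}
B_{[m]}\text{ is heaviest whenever }m_0\le m<k_\star.\label{eq:heaviest}
\end{equation}
If $\alpha=\exit_{m_0}$, then for $l>m_0$ the supersets $B_{[m_0]}$ and $B_{[m_0]\cup\{l\}}$ of $F_{m_0}$ show that $\cD(a_l)=\cD(b_l)=0$. In that case $k_\star=\infty$ and $\beta_{m_0}=0$.

\emph{Suppose $k_\star<\infty$.} Then $\alpha$ is a main answer. Put $m=k_\star-1\ge m_0$. If $m=m_0$, then (1) holds already. Otherwise, (P3) for $\alpha$ implies (P3) at level $m$, and it leaves an unbroken column $Y_{m,j}$ because $s_m<r_m$. By (P1) for $\alpha$, the support contains a set $Q$ of $m$ keys. By \eqref{eq:heaviest}, $(m,j,Q)$ is correct, so (1) holds.

\emph{Suppose $k_\star=\infty$ and $\beta_k=0$ for some $k$.} Since $\cD(a_l)\le\cD(b_l)$ for all $l$, we have $\cD(F_k)=\cD(B_{[k]})$ for all large $k$. Now (2) follows from \eqref{eq:heaviest}.

\emph{Suppose $k_\star=\infty$ and $\beta_k>0$ for all $k$.} Then $\alpha$ is a main answer, and $\cD(a_k)=\cD(b_k)$ for $k>m_0$. For such $k$, the inequality $\cD(F'_k)\le\cD(B_{[k]})$ reads
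\[
\cD(b_k)=\cD(a_k)\le\sum_{l>k}\cD(a_l)=\beta_k.
\]
Thus $\beta_{k-1}\le2\beta_k$, and so $\beta_k\ge\gamma2^{-k}$ for all $k\ge m_0$, where $\gamma=\min\{1,2^{m_0}\beta_{m_0}\}$. For $k\ge m_0$ and $|Q|=q_k$, we also have
\[
0\le\cD(B_{[k]})-\cD(E_{k,Q})=\cD(X\setminus Q)-\beta_k.
\]
Enlarging $Q$ if necessary, we get $\cD(X\setminus Q)\ge\beta_k$ whenever $|Q|\le q_k$. Taking $k=f(m)$ proves \eqref{eq:spread}, so (3) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The structural properties of $\cC$ follow from Lemma~\ref{lem:scheme}(a) and the encoding in Section~\ref{sec:collection}. Fix $\cD\in\Pmin(\cC)$. We analyze Algorithm~\ref{alg:main} for large $n$.

Call a sequence \emph{negligible} if it is eventually at most $\exp(-\xi n\tau_n)$ for some $\xi>0$. By \eqref{eq:tau}, finite sums of negligible sequences are negligible, and a negligible sequence is eventually at most $e^{-g(n)}$. Exponentially decaying sequences are negligible. So is $cf(n)\exp(-Cn/f(n)^2)$ for any $c,C>0$, because $\tau_n=o(1/f(n)^2)$ and $\ln f(n)\le 2^{f(n)}\le n\tau_n$.

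If $\cD(Z)>0$, then line 1 returns except with exponentially small probability. By Lemma~\ref{lem:scheme}(b) and Theorem~\ref{thm:hp}, the error is negligible.

Now let $\cD(Z)=0$. Line 1 never returns, and by Lemma~\ref{lem:scheme}(c) it suffices to select a correct answer. By Hoeffding's inequality, outside an event of negligible probability $2f(n)\exp(-n/(2f(n)^2))$, we have $|\widehat\Delta_k-\Delta_k|<1/f(n)$ for all $k\le f(n)$. When this holds, no $k<k_\star$ triggers line 2. If $k_\star<\infty$, then $k_\star$ does trigger it, as soon as $f(n)\ge k_\star$ and $\Delta_{k_\star}\le-2/f(n)$. We go through the cases of Lemma~\ref{lem:cases}.

\emph{Case (1).} Line 2 returns with $m=k_\star-1$. Some answer of level $m$ is correct, so $(m,j,Q)$ is correct whenever $Y_{m,j}$ is unbroken and $Q\subseteq\supp(\cD)$. Level $m$ has finitely many columns. Choose $d$ such that each broken one has an unsupported string among its first $d$ strings. Except with exponentially small probability, $\rS$ contains $m$ fixed keys of the support and the first $d$ strings of a fixed unbroken column. Then the selected column is unbroken, and the answer is correct.

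\emph{Case (2).} Line 2 does not return. For large $n$ we have $\beta_{f(n)}=0$, so line 3 returns a correct answer.

\emph{Case (3).} Line 2 does not return. By \eqref{eq:spread}, line 3 returns with probability at most $(1-\gamma\tau_n)^n$, which is negligible. Let $c=\gamma/8$ and $m=M(cn)$. By \eqref{eq:M}, $t(m)<\gamma n/2$. Hence $m\le n$, and $\mu:=\gamma\tau_mn\ge2m$.

As long as fewer than $m$ distinct keys have appeared, \eqref{eq:spread} shows that the next draw is a new key with conditional probability at least $\gamma\tau_m$. By stochastic domination and the Chernoff bound, the number $N$ of distinct keys in $\rS$ satisfies
\[
\p[N<m]\le\p[\mathrm{Bin}(n,\gamma\tau_m)<m]\le e^{-\mu/8}\le e^{-\gamma n\tau_n/8},
\]
which is negligible.

Suppose $N\ge m$. For large $n$, the base $B_{[N]}$ is heaviest, and $N$ exceeds the level of a fixed passing main answer. The answer in line 4 therefore satisfies (P1) and (P3), and level $N$ has at most $s_N$ broken columns. The random $j$ violates (P2) with probability at most
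\[
\delta_N\le R(t(N))\le R(t(m))\le R(cn).
\]
In every case, the error is at most $R(cn)$ plus a negligible term.
\end{proof}

The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:slow} come from one lemma. Fix positive numbers $(p_i)_{i\in\bN}$ and a measure $w$ on the balance strings, with combined mass at most $1/2$. Let $\Theta$ be the set of sequences
\[
\theta=\big((\varphi_i,\nu_i)\big)_{i\in\bN},\qquad\varphi_i\in\bN,\quad\nu_i\in\{0\}\cup\{2^{-l}:l\in\bN,\ l>i\}.
\]
The distribution $\cD_\theta$ gives mass $p_i$ to the key $x_{i,\varphi_i}$ and mass $\nu_i$ to $y_i$. It equals $w$ on the balance strings and puts the remaining mass on $o$. This is possible because $\sum_i\nu_i\le1/2$. Its support has no marker and exactly one key of each rank.

\begin{lemma}
\label{lem:lower}
Let $0\le s_m<r_m$ be any integers, and let $\delta_m=s_m/r_m$. Let $\cC$ be the collection of a scheme on $\Omega$ whose answers include the main answers, with the tests of Section~\ref{sec:collection}. Assume that for each $\theta\in\Theta$, the correct answers under $\cD_\theta$ are exactly the main answers that pass. Let $m(n)\to\infty$ be integers and let $\rho(n)\in[0,1]$ be such that, for all large $n$,
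\begin{equation}
n\sum_{i>m(n)/2}p_i\le\frac{m(n)}4
\qquad\text{and}\qquad
\delta_m\ge\Big(1-\frac1m\Big)\rho(n)\quad\text{for all }m\le m(n).\label{eq:hyp}
\end{equation}
Then for every algorithm $\cA$ and every $\eps\in(0,1)$, some $\cD_\theta\in\Pmin(\cC)\setminus\cP(\cC)$ has $\IdP(\cA,\cD_\theta,\cC,n)\ge(1-\eps)\rho(n)$ for infinitely many $n$.
\end{lemma}

\begin{proof}
Write $e_n(\theta)=\IdP(\cA,\cD_\theta,\cC,n)$. For $\ell\in\bN$, let $\Theta_\ell$ be the set of $\theta$ for which every level $m>\ell$ has at most $s_m$ broken columns. These sets are nonempty and increase with $\ell$.

If $\theta\in\Theta_\ell$, some main answer of level $\ell+1$ passes, so $\cD_\theta\in\Pmin(\cC)$. Also $\cD_\theta\notin\cP(\cC)$. Indeed, an optimal language with a supported tell-tale $T$ would be minimal, and hence equal to $L_\alpha$ for a main answer $\alpha$. But $X\setminus T$ is a test of $\alpha$, so $T$ lies in a proper sublanguage of type (L3).

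\emph{Step 1: semicontinuity.}
Give $\Theta$ the product of the discrete topologies. It is completely metrizable, and the sets $[\sigma]$ of extensions of finite prefixes $\sigma$ form a basis of clopen sets. If $\theta$ and $\theta'$ share $k$ initial coordinates, the total variation distance between $\cD_\theta$ and $\cD_{\theta'}$ is at most $\sum_{i>k}(p_i+2^{-i})$. For fixed $n$ and $L$, the probability that $\cA$ outputs $L$ is therefore continuous in $\theta$.

Every $\cD_\theta$ has infinitely many keys, so any failure of (P1)--(P3) is witnessed by finitely many coordinates of $\theta$. Hence $\{\theta:L\notin\Min_{\cD_\theta,\cC}\}$ is open for each $L\in\cC$. For the same reason, each $\Theta_\ell$ is closed. Summing over $L$ shows that $e_n$ is a countable sum of nonnegative lower semicontinuous functions, and so is lower semicontinuous. Consequently the sets
\[
W_N=\{\theta:e_n(\theta)\le(1-\eps)\rho(n)\text{ for all }n\ge N\}
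\]
are closed.

\emph{Step 2: repeated locking.}
Suppose the lemma fails. Then every $\theta\in\bigcup_\ell\Theta_\ell$ has $e_n(\theta)<(1-\eps)\rho(n)$ for all large $n$. In particular, $\rho(n)>0$ for large $n$, and the sets $W_N$ cover each $\Theta_\ell$.

Fix an integer $J>5/\eps$. Let $\ell_0=J$ and let $\sigma_0$ be the empty prefix. For $h=1,\dots,J$, apply the Baire category theorem to the nonempty closed set $[\sigma_{h-1}]\cap\Theta_{\ell_{h-1}}$. It gives a prefix $\sigma_h$ extending $\sigma_{h-1}$ and an integer $N_h$ such that
\begin{equation}
\emptyset\ne[\sigma_h]\cap\Theta_{\ell_{h-1}}\subseteq W_{N_h}.\label{eq:lock}
\end{equation}
Then choose $\ell_h>\ell_{h-1}$ such that every $y_i$ with $i\le|\sigma_h|$ lies in a column of level at most $\ell_h$. The set $[\sigma_h]\cap\Theta_{\ell_h}$ is nonempty, so the construction can continue.

Now fix $n\ge\max_hN_h$ such that \eqref{eq:hyp} holds, $\rho:=\rho(n)>0$, and $\bar m:=m(n)\ge\max\{2|\sigma_J|,4J\}$.

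\emph{Step 3: a reference run.}
Let $\theta^\star$ be the random extension of $\sigma_J$ in which, for $i>|\sigma_J|$, we set $\nu_i=2^{-i-1}$ and draw the $\varphi_i$ independently and uniformly from $[J]$. Draw $\rS\sim\cD_{\theta^\star}^n$ and let $\widehat L=\cA(\rS)$. If $\widehat L=L_{(m,j,Q)}$ for a main answer, we refer to $m$, $Y_{m,j}$ and $Q$ as its level, column and keys.

The windows $(\ell_{h-1},\ell_h]$ are disjoint. We can therefore fix $h\in[J]$ such that the event
\[
\cE_1=\{\widehat L\text{ has a level in }(\ell_{h-1},\ell_h]\}
\]
has probability at most $1/J$. We claim that the event
\[
\cE_2=\{\widehat L\text{ has a level above }\bar m\text{, and all its keys lie in }\supp(\cD_{\theta^\star})\}
\]
has probability at most $2/J$.

To see this, let $V$ count the entries of $\rS$ that are keys of rank above $\bar m/2$. It is binomial, with mean at most $\bar m/4$ by \eqref{eq:hyp}. Chebyshev's inequality gives $\p[V>\bar m/2]\le4/\bar m\le1/J$. Call a key \emph{fresh} if its rank exceeds $\bar m/2$ and no key of that rank occurs in $\rS$. On $\cE_2$, the output has more than $\bar m$ keys, with distinct ranks. If also $V\le\bar m/2$, one of them is fresh.

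Condition on $\rS$ and the randomness of $\cA$. This determines $\widehat L$ and its first fresh key $x_{i,u}$, in a fixed order, if it has one. We have $i>|\sigma_J|$, and the likelihood of $\rS$ does not depend on $\varphi_i$. So $\varphi_i$ is still uniform on $[J]$, and $x_{i,u}$ is in the support with conditional probability at most $1/J$. This proves the claim.

\emph{Step 4: breaking columns.}
Let $\eta=\rho/(Jn)$. Choose $k\ge|\sigma_J|$ with $2^{-k}\le\eta/2$, and designate in every column one string $y_i$ with $i>k$. Obtain $\theta$ from $\theta^\star$ by three changes.
\begin{itemize}
\item Replace the zero values $\nu_i$ with $|\sigma_h|<i\le|\sigma_J|$ by admissible positive values of sum at most $\eta/2$.
\item In every column of level at most $\ell_{h-1}$, give the designated string mass zero.
\item For every level $m>\ell_h$, choose a uniformly random set of $s_m$ columns and give their designated strings mass zero. Make these choices independently of the reference run.
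\end{itemize}
None of the first $|\sigma_h|$ coordinates changes. At levels in $(\ell_{h-1},\ell_h]$, the only zero masses are those specified by $\sigma_h$, and $[\sigma_h]$ meets $\Theta_{\ell_{h-1}}$. Each level $m>\ell_h$ has exactly $s_m$ broken columns. Thus $\theta\in[\sigma_h]\cap\Theta_{\ell_{h-1}}$, and by \eqref{eq:lock} every realization satisfies
\begin{equation}
e_n(\theta)\le(1-\eps)\rho.\label{eq:locked}
\end{equation}

On the other hand, $\cD_\theta$ and $\cD_{\theta^\star}$ have the same keys and are within total variation distance $\eta$. Their $n$-fold products are within $n\eta=\rho/J$, so
\[
\e[e_n(\theta)]\ge\p\big[\widehat L\notin\Min_{\cD_\theta,\cC}\big]-\rho/J.
\]
Condition on a reference run outside $\cE_1\cup\cE_2$. The output is certainly wrong for $\cD_\theta$ if it is not the language of a main answer, if one of its keys is unsupported, or if its level is at most $\ell_{h-1}$. Otherwise its level $m$ satisfies $J<\ell_h<m\le\bar m$. Its column is then broken with probability $\delta_m\ge(1-1/J)\rho$, by \eqref{eq:hyp}. Altogether,
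\[
\e[e_n(\theta)]\ge\Big(1-\frac3J\Big)\Big(1-\frac1J\Big)\rho-\frac\rho J\ge\Big(1-\frac5J\Big)\rho>(1-\eps)\rho.
\]
This contradicts \eqref{eq:locked}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\lambda=1/64$, and set
\[
w(a_k)=w(b_k)=\lambda2^{-k},\qquad p_i=\frac{\lambda2^{-k}}{q_k-q_{k-1}}\quad\text{for }q_{k-1}<i\le q_k.
\]
The combined mass is $3\lambda\le1/2$, and $\sum_{i>q_k}p_i=\lambda2^{-k}$. Since $q_{k+1}\ge2q_k$, the $p_i$ are non-increasing. Under any $\cD_\theta$, a set of $q_k$ keys therefore has mass at most $\lambda(1-2^{-k})$.

Leave out the common part $Y^+$ of all bases. Then each $B_I$ and each $F'_k$ has mass $2\lambda$, and $F_k$ has mass $2\lambda-\lambda2^{-k}$. The mass of $E_{k,Q}$ is at most $\lambda(1-2^{-k})+\lambda+\lambda2^{-k}=2\lambda$. So every $B_{[m]}$ is heaviest and no $F_k$ is. The correct answers are thus exactly the main answers that pass.

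Take $m(n)=M(n/4)$ and $\rho(n)=R(n)$. Let $n$ be large, and write $\bar m=m(n)$ and $k=f(\bar m)\ge3$. By \eqref{eq:M}, $n/4\le t(\bar m)<n$. Since $\bar m>q_{k-1}\ge2q_{k-2}$,
\[
n\sum_{i>\bar m/2}p_i\le n\lambda2^{-(k-2)}=4\lambda n\tau_{\bar m}\le16\lambda\,t(\bar m)\tau_{\bar m}=\frac{\bar m}4.
\]
For $m\le\bar m$ we have $t(m)<n$, so \eqref{eq:delta} gives $\delta_m\ge(1-1/m)R(n)$. Hence \eqref{eq:hyp} holds, and Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Take $s_m=1$ and $r_m=m+1$. Use the scheme whose only base is $\Omega$ and whose answers are the main answers, now with base $\Omega$. Its collection contains $\Omega\cup Z=U$, and every language has a tell-tale by Lemma~\ref{lem:scheme}(a). An answer is correct exactly when it passes.

For the upper bound, run only lines 1 and 4 of Algorithm~\ref{alg:main}, with $f(n)=\lceil n^{1/4}\rceil$. Let $\cD\in\Pmin(\cC)$. If $\cD(Z)>0$, the error vanishes by Lemma~\ref{lem:scheme}(b) and Theorem~\ref{thm:hp}. Otherwise a main answer of some level $m_0$ passes. The support then has infinitely many keys, so $N\to\infty$ in probability. The error is at most $\p[N\le m_0]+\e[1/(N+1)]$, which tends to zero.

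For the lower bound, let $m(n)=\lceil1/(4R(n))\rceil$ and $\rho(n)=1/(m(n)+1)$. Then $m(n)\to\infty$, and $\rho(n)\ge2R(n)$ for large $n$. Also $\delta_m\ge\rho(n)$ for $m\le m(n)$. Put $w=0$ and
\[
p_i=2^{-i-1}/n_i,\qquad\text{where}\quad n_i=\max\big(\{1\}\cup\{n:m(n)<2i\}\big).
\]
If $i>m(n)/2$, then $n\le n_i$. Hence $n\sum_{i>m(n)/2}p_i\le1/2\le m(n)/4$ for large $n$. Apply Lemma~\ref{lem:lower} with $\eps=1/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:necessity}}
\label{app:necessity}

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
Note first that if the support of $\cD$ is contained in some language, then $\Min_{\cD,\cC}$ is the set of minimal covers of that support.

Take $\cD_0\in\Pmin(\cC)\setminus\cP(\cC)$ and $L\in\Min_{\cD_0,\cC}$, and let $K=L\cap\supp(\cD_0)$. Every language containing $K$ is optimal for $\cD_0$. It follows that $L$ is a minimal cover of $K$, and that no language containing $K$ has a tell-tale inside $K$. In particular $K$ is infinite, since otherwise it would itself be a tell-tale of $L$. It also follows that every distribution with support $K$ lies in $\Pmin(\cC)\setminus\cP(\cC)$.

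Write $K=\{u_1,u_2,\dots\}$ and $T_i=\{u_1,\dots,u_i\}$. The set $T_i$ has a minimal cover, and it is a tell-tale of each of its minimal covers. Hence every distribution with support $T_i$ lies in $\cP(\cC)$, and no minimal cover of $T_i$ contains $K$.

Let $\cD_1$ be the point mass at $u_1$, and let $n_0=0$. Given $\cD_i$ with support $T_i$, choose $n_i>n_{i-1}$ with $\IdP(\cA,\cD_i,\cC,n_i)\le a+1/i$. Let $\cD_{i+1}$ output $u_{i+1}$ with probability $\eta_i=2^{-i}/n_i$, and draw from $\cD_i$ otherwise. These distributions converge in total variation to some $\cD$. Its support is $K$, because $\prod_i(1-\eta_i)>0$.

The distance between $\cD$ and $\cD_i$ is at most $\sum_{j\ge i}\eta_j\le2^{1-i}/n_i$. So on $n_i$ samples from $\cD$, the algorithm outputs a minimal cover of $T_i$ with probability at least $1-a-1/i-2^{1-i}$. Such an output does not contain $K$, and is therefore not optimal for $\cD$. Letting $i\to\infty$ finishes the proof.
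\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Assume (1). The error equals $1$ outside $\Pmin(\cC)$, so $\Pmin(\cC)=\Popt(\cC)$. Applying this to uniform distributions shows that every nonempty finite subset of a language has a minimal cover. If (2) failed, Theorem~\ref{thm:necessity} with $a=1/2$ would contradict (1).

Assume (2). Given $g$, apply Theorem~\ref{thm:hp} with the function $f$ of Section~\ref{sec:collection}. The resulting bound is negligible in the sense of the proof of Theorem~\ref{thm:main}(i), which gives (3). Finally, (3) with $g(n)=\sqrt n$ implies (1).
\end{proof}

\end{document}
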